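\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf R}
\renewcommand{\P}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathscr C}
\newcommand{\J}{\mathscr J}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Iso}{\operatorname{Isom}_0}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{\bfseries\large ON FINITE-DIMENSIONAL FAMILIES CLOSED UNDER WASSERSTEIN BARYCENTERS ON CURVED SPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

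\begin{abstract}
We prove that Euclidean space is the only complete Riemannian manifold carrying a regular finite-dimensional family of densities that is closed under 2-Wasserstein barycenters and can concentrate at every point. On spheres, hyperbolic spaces and all other symmetric spaces of rank one, we classify the regular families closed under barycenters: they are flat, and each particle moves along a single geodesic. Finally, we show that on symmetric spaces of compact or noncompact type no non-trivial location family can be enlarged to an analytic family closed under barycenters by adding finitely many parameters.
\end{abstract}

\section{Introduction}

Let $M$ be a complete connected Riemannian manifold of dimension $n\ge2$, and let $(\P_2(M),W_2)$ be its quadratic Wasserstein space. The barycenters of $\mu_1,\dots,\mu_N\in\P_2(M)$, with weights $\lambda_j\geq0$ of sum one, are the minimizers of
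\[
\nu\longmapsto\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu).
\]
They are due to Agueh and Carlier \cite{AC} for $M=\R^n$, and were studied on manifolds by Kim and Pass \cite{KP}. A family $\F\subseteq\P_2(M)$ is \emph{closed under barycenters} if it contains all barycenters of its elements. It is \emph{geodesically convex} if this holds for $N=2$, that is, if it contains the $W_2$-geodesics between its elements.

The basic example is the family of Gaussians on $\R^n$, where computing a barycenter reduces to solving a matrix equation \cite{AC,Tak}. Closure was asserted in \cite{AE} for every location-scatter family with a normalized absolutely continuous generator. Aldrigo \cite{Ald} recently disproved that assertion, and showed that closure does hold when the generator is radially symmetric.

This suggests that isotropy is what makes such families possible. Spheres and hyperbolic spaces are as isotropic as $\R^n$, and they carry standard models with radial generators, such as the von Mises--Fisher and the Riemannian Gaussian distributions \cite{MJ,Said}. Are these models closed under barycenters, perhaps after finitely many parameters are added? More generally, which finite-dimensional families on a curved space are closed?

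We study these questions for the following class of models. A family $\F=\{\mu_a=\rho_a\vol\}_{a\in\Theta}\subseteq\P_2(M)$, indexed by a connected manifold $\Theta$ of any finite dimension $k$, is \emph{regular} if:
\begin{itemize}
\item[(R1)] $\rho$ is smooth and positive on $\Theta\times M$, the derivative $\partial_v\rho$ is not identically zero for $0\ne v\in T_a\Theta$, and $a\mapsto\mu_a$ is a homeomorphism onto $(\F,W_2)$;
\item[(R2)] for $v\in T_a\Theta$, the equation $\partial_v\rho+\dv(\rho_a\nabla\phi_v)=0$ has a solution with $\nabla\phi_v\in L^2(\mu_a)$, and $\phi_v(x)$ is smooth on $T\Theta\times M$.
\end{itemize}
The $\phi_v$ are the Wasserstein score functions of \cite{LZ}. When $M$ is compact, (R2) follows from (R1) by linear elliptic theory. A regular family is \emph{analytic} if the metric and all the functions $\rho_a$ and $\partial_v\rho$ are real-analytic on $M$.

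We say that $\F$ \emph{concentrates at} $p$ if $\delta_p$ is a narrow limit of elements of $\F$. A model with a location and a scale parameter concentrates at every point. Points $p_0,\dots,p_m$ are \emph{in general position} if $p_i=\exp_{p_0}w_i$ with $w_1,\dots,w_m$ linearly independent. Our first result has no assumption on the curvature or the symmetries of $M$.

\begin{theorem}\label{thA}
The following are equivalent.
\begin{enumerate}
\item $M$ is isometric to $\R^n$.
\item Some regular family on $M$ is closed under barycenters and concentrates at every point.
\item Some regular family on $M$ is geodesically convex and concentrates at $n$ points in general position.
\end{enumerate}
\end{theorem}

The number $n$ in (iii) is optimal. The curved isotropic manifolds are the symmetric spaces of rank one, namely the spheres and the projective and hyperbolic spaces (real, complex, quaternionic and octonionic). On these we need no concentration, and we obtain a complete classification.

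Let $\CC:=C^\infty(M)/\R$, and for $X\in\CC$ set $F_X(x):=\exp_x(\nabla X(x))$. We call a finite-dimensional subspace $V\subseteq\CC$ \emph{univariate} if each point of some dense open set has a neighborhood on which one of the following holds:
\begin{itemize}
\item[$-$] up to additive constants, the elements of $V$ are multiples of a single function;
\item[$-$] the elements of $V$ are functions of a single smooth function $h$ with $|\nabla h|=1$.
\end{itemize}

\begin{theorem}\label{thB}
Let $\F$ be a regular family on a symmetric space of rank one. The following are equivalent.
\begin{enumerate}
\item $\F$ is closed under barycenters.
\item $\F$ is geodesically convex.
\item There are $\mu\in\F$, a univariate space $V$ with gradients in $L^2(\mu)$, and an open convex set $\K\subseteq V$, such that $F_X$ is a diffeomorphism for every $X\in\K$ and
\[
\F=\{\mu_X:=(F_X)_\#\mu\ :\ X\in\K\}.
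\]
\end{enumerate}
In this case the optimal map from $\mu_X$ to $\mu_Y$ is $F_Y\circ F_X^{-1}$,
\[
W_2(\mu_X,\mu_Y)=\|\nabla X-\nabla Y\|_{L^2(\mu)},
\]
and the only barycenter of $\mu_{X_1},\dots,\mu_{X_N}$ is $\mu_{\bar X}$, where $\bar X=\sum_j\lambda_jX_j$.
\end{theorem}

The gradients of the elements of $V$ are collinear at each point. Thus a particle never leaves one fixed geodesic of $M$, whatever sequence of optimal maps within $\F$ is applied to it. In particular, the curved geometry of the Gaussian family has no counterpart on these spaces.

The third result concerns pure location models, and covers symmetric spaces of higher rank. We write $\Iso$ for the identity component of the isometry group.

\begin{theorem}\label{thC}
Let $G$ be a connected Lie group of isometries of $M$. Suppose that a regular geodesically convex family $\F$ contains the orbit $\{g_\#\mu:g\in G\}$ of a measure $\mu$.
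\begin{enumerate}
\item If $M$ is compact and $\F$ is analytic, then $\mu$ is invariant under the commutator subgroup $[G,G]$.
\item If $M$ is a compact symmetric space of rank one and $G=\Iso(M)$, then $\mu$ is the normalized volume.
\item If $M=M_1\times M'$, where $M_1$ is a symmetric space of noncompact type and $M'$ may be a point, then $G$ does not contain $\Iso(M_1)$.
\end{enumerate}
\end{theorem}

Hence no regular geodesically convex family contains the von Mises--Fisher or the Bingham distributions on a sphere. The same holds for the Riemannian Gaussians on a hyperbolic space, or on the positive definite matrices with the affine-invariant metric. On a homogeneous space of a compact semisimple group, such as a rotation group or a Grassmannian of dimension at least two, no analytic geodesically convex family contains all translates of a non-uniform density. Our results do not cover singular measures. In higher rank we obtain the obstructions above and Remark \ref{rem}, but no full classification.

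To our knowledge, earlier work on closed parametric families concerns $\R^n$. Besides the papers already cited, we mention \cite{Gel} for elliptical laws, \cite{LZ,ZM} for the real line, and \cite{BLL} for classes of optimal maps that are stable under composition. The families of Theorem \ref{thB} are Riemannian analogues of the last kind. On curved spaces, the closest results we know are of a global metric nature. Bertrand and Kloeckner \cite{BK} exclude complete Euclidean planes from the Wasserstein space of a visibility Hadamard space. Lenze \cite{Len} shows that $\P_2(M)$ has isometries not induced by $M$ exactly when $M$ has a Euclidean factor. Our families are in general incomplete, and their intrinsic geometry is not prescribed.

We use the calculus of Otto and Lott \cite{Otto,Lott} and the point of view of Jacobi curves \cite{AZ}. The complex-time positivity in the proof of Theorem \ref{thC} is modeled on Lempert and Sz\H oke \cite{LS}. The main idea is that the Jacobi fields of $\Theta$ can be read off from finitely many particles of $M$, while they constrain all the others. In rank one, most of the other particles move at speeds that are rationally independent of the speeds of the chosen ones, and this yields an additional differential equation.

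\medskip
\textbf{Structure of the paper.} Section \ref{sec_not} collects the facts we need on optimal transport, and Section \ref{sec_ex} gives examples. Section \ref{sec_jac} describes the geodesics and Jacobi fields of a geodesically convex family. Theorems \ref{thA}, \ref{thB} and \ref{thC} are proved in Sections \ref{sec_A}, \ref{sec_B} and \ref{sec_C}.

\section{Notation and preliminaries}\label{sec_not}

Geodesics have constant speed. For $\mu=\rho\,\vol$ with $\rho$ smooth and positive, we put $\dv_\mu Z:=\rho^{-1}\dv(\rho Z)$. We fix $o\in M$ and compactly supported Lipschitz functions $\zeta_R:M\to[0,1]$, with $\zeta_R=1$ on $B_R(o)$ and $|\nabla\zeta_R|\le1/R$. The standard facts used about symmetric spaces can be found in \cite{Hel}.

The following description of geodesics is classical, see \cite{McC,FG} and \cite[Chapters 7 and 13]{Vil}.

\begin{theorem}\label{thOT}
Two absolutely continuous measures $\mu_0,\mu_1\in\P_2(M)$ are joined by a unique $W_2$-geodesic $(\mu_t)_{t\in[0,1]}$. The measure $\mu_t$ is the law of $\gamma(t)$, for a random minimizing geodesic $\gamma$ of $M$ whose endpoints are optimally coupled. For each $0<t<1$ there is a locally Lipschitz function $u_t$ such that $\dot\gamma(t)=\nabla u_t(\gamma(t))$ almost surely.
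\end{theorem}

Here $u_t=\inf_y\{u(y)+d^2(y,\cdot)/2t\}$ for a Kantorovich potential $u$. Since $u\ge c-d^2(\cdot,z)/2$ for some $c$ and $z$, the infimum can locally be restricted to a bounded set. So $u_t$ is locally Lipschitz also when $M$ is noncompact.

We shall use two more standard facts.

\begin{lemma}\label{lem_uni}
Let $\mu$ be a probability measure with a smooth positive density. If $u$ is locally Lipschitz, $\nabla u\in L^2(\mu)$ and $\dv_\mu\nabla u=0$ weakly, then $u$ is constant.
\end{lemma}

\begin{proof}
Testing with $\zeta_R\arctan u$ gives $\int\zeta_R|\nabla u|^2(1+u^2)^{-1}d\mu\le\frac{\pi}{2R}\|\nabla u\|_{L^1(\mu)}$. Let $R\to\infty$.
\end{proof}

For a regular family, Lemma \ref{lem_uni} shows that $v\mapsto\phi_v$ is a well-defined linear isomorphism from $T_a\Theta$ onto a $k$-dimensional subspace of $\CC$. We denote this subspace by $V_a$.

For a smooth time-dependent function $\psi_t$, the acceleration of the integral curves of $\nabla\psi_t$ is $\nabla(\partial_t\psi_t+\frac12|\nabla\psi_t|^2)$. These curves are therefore geodesics if and only if
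\begin{equation}\label{HJ}
\partial_t\psi_t+\tfrac12|\nabla\psi_t|^2=0\quad\text{in }\CC.
\end{equation}

\begin{lemma}\label{lem_HJ}
Let $(\psi_t)_{t\in[0,1]}$ be a smooth solution of \eqref{HJ}, and let $X:=\psi_0$. The flow of $\nabla\psi_t$ consists of the diffeomorphisms $F_{tX}$, and $\psi_t\circ F_{tX}=X+\frac t2|\nabla X|^2$ in $\CC$. Moreover, $d(x,F_X(x))=|\nabla X(x)|$ and
\begin{equation}\label{HL}
X(z)+\tfrac12d^2(z,F_X(x))\ge X(x)+\tfrac12|\nabla X(x)|^2\qquad\forall x,z\in M.
\end{equation}
If $\mu\in\P_2(M)$ and $\nabla X\in L^2(\mu)$, then $F_X$ is an optimal map and $t\mapsto(F_{tX})_\#\mu$ is a $W_2$-geodesic.
\end{lemma}

\begin{proof}
The integral curves are geodesics, so the flow is complete. Choose the additive constants so that \eqref{HJ} holds pointwise. Along any curve $c$ we have $\frac d{dt}\psi_t(c(t))\le\frac12|\dot c|^2$, with equality on integral curves. This gives the formula for $\psi_t\circ F_{tX}$ and \eqref{HL}. Taking $z=x$ gives the formula for the distance. By \eqref{HL}, the graph of $F_X$ is $d^2$-cyclically monotone, which implies optimality \cite[Theorem 5.10]{Vil}.
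\end{proof}

\section{Three examples}\label{sec_ex}

\emph{Concentration at $n-1$ points.} Let $M=\R^{n-2}\times\mathbf H^2$, fix $q\in\mathbf H^2$, and consider the standard Gaussian on $\R^{n-2}\times T_q\mathbf H^2$. Its images under the maps
\[
(x,y)\longmapsto(sx+m,\exp_q(sy)),\qquad s>0,\ m\in\R^{n-2},
\]
form a regular family. The scores are the linear combinations of the coordinates $x_i$ and of the squared distance from $(0,q)$. When $(s,m)$ moves along a segment, the particles move along geodesics, so the family is geodesically convex by Lemma \ref{lem_HJ}. It concentrates at every point of $\R^{n-2}\times\{q\}$. Hence $n-1$ points do not suffice in Theorem \ref{thA}.

\medskip
\emph{Univariate spaces.} On the unit sphere, let $h$ be the distance from a pole. The span of $\cos h,\dots,\cos kh$ is univariate. So is the span of any $k$ smooth functions with disjoint supports. In both cases $\K$ can be taken to be a small ball about the origin. Thus Theorem \ref{thB} describes families of every dimension.

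\medskip
\emph{An invariant family on the circle.} For $c\in\mathbf C$ with $|c|<1$, put $T_c(\theta):=\theta+\operatorname{Re}(ce^{i\theta})$, and let $\mu_c$ be the image under $T_c$ of the uniform measure on $\R/2\pi\mathbf Z$. The optimal map from $\mu_c$ to $\mu_{c'}$ lifts to an increasing map of $\R$ \cite{CE}. It therefore has the form $T_c(\theta)\mapsto T_{c'}(\theta+\alpha)$. Since
\[
(1-t)T_c(\theta)+tT_{c'}(\theta+\alpha)=T_{c_t}(\theta+t\alpha),\qquad c_t:=\big((1-t)c+tc'e^{i\alpha}\big)e^{-it\alpha},
\]
this analytic family is geodesically convex. Rotations act on it non-trivially. Taking products with the uniform measure on a second circle, we see that $[G,G]$ cannot be replaced by $G$ in Theorem \ref{thC}(i).

\section{Geodesics and Jacobi fields}\label{sec_jac}

In this section $\F$ is a regular geodesically convex family on an arbitrary $M$. By (R1), near any point of $\Theta$ there is a chart of the form
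\begin{equation}\label{chart}
a\longmapsto\Big(\int f_1\,d\mu_a,\dots,\int f_k\,d\mu_a\Big),\qquad f_i\in C_c^\infty(M).
\end{equation}

\begin{lemma}\label{lem_conn}
There is a smooth torsion-free connection on $\Theta$ such that, for a curve $a:[0,1]\to\Theta$, the following are equivalent.
\begin{enumerate}
\item $a$ is a geodesic of the connection.
\item $a$ is smooth and $\psi_t:=\phi_{\dot a(t)}$ solves \eqref{HJ}.
\item $t\mapsto\mu_{a(t)}$ is a $W_2$-geodesic.
\end{enumerate}
In this case $\mu_{a(t)}=(F_{t\psi_0})_\#\mu_{a(0)}$. We call $\psi_0$ the initial potential of the geodesic.
\end{lemma}

\begin{proof}
Assume (ii). By the continuity equation in (R2), the flow of $\nabla\psi_t$ carries $\mu_{a(0)}$ to $\mu_{a(t)}$. Lemma \ref{lem_HJ} then gives (iii) and the formula for $\mu_{a(t)}$.

Assume (iii), and let $\gamma$ and $u_t$ be as in Theorem \ref{thOT}. The curve $a$ is continuous by (R1). Its coordinates \eqref{chart} are $\mathbf Ef_i(\gamma(t))$, so it is $C^2$. For $0<t<1$, both $\nabla u_t$ and $\nabla\psi_t$ lie in $L^2(\mu_{a(t)})$ and solve the continuity equation. They agree by Lemma \ref{lem_uni}. Thus, almost surely, $\dot\gamma(t)=\nabla\psi_t(\gamma(t))$ for all rational $t\in(0,1)$, and hence for all $t$. Since $\mu_{a(t)}$ has full support, differentiating in $t$ gives \eqref{HJ}. In a chart, with $\phi_i:=\phi_{\partial_i}$, this equation reads
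\begin{equation}\label{geo}
\sum_i\ddot a^i\phi_i+q_a(\dot a)=0\ \text{ in }\CC,\qquad
q_a(v):=\sum_{i,j}v^iv^j\big(\partial_i\phi_j+\tfrac12\langle\nabla\phi_i,\nabla\phi_j\rangle\big).
\end{equation}

After shrinking the chart, choose a linear map $\ell:\CC\to\R^k$ whose components are differences of point values and which is injective on each $V_a$. Define smooth symmetric Christoffel symbols by $\ell(\phi_{\Gamma_a(v,v)})=\ell(q_a(v))$. By \eqref{geo}, every $W_2$-geodesic in the chart solves $\ddot a+\Gamma_a(\dot a,\dot a)=0$. In particular it is smooth, which proves (ii).

By (R1), the $W_2$-geodesics from a point $a$ of the chart to nearby points stay in a convex normal neighborhood of $a$ for $\Gamma$. Their initial velocities therefore fill a neighborhood of $0$ in $T_a\Theta$. It follows from \eqref{geo} that $q_a(v)=\phi_{\Gamma_a(v,v)}$ in $\CC$ for small $v$, and by homogeneity for all $v$. So within the chart, (ii) is equivalent to the geodesic equation of $\Gamma$. As (ii) does not depend on the chart, these local connections agree on overlaps.
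\end{proof}

Fix now a geodesic $a(t)$, defined on an interval around $0$, with initial potential $X$. Write $\mu:=\mu_{a(0)}$, $F_t:=F_{tX}$ and $H:=\nabla^2X$. We identify $T_{F_t(x)}M$ with $T_xM$ by parallel transport along $t\mapsto F_t(x)$. Let $C_t,S_t$ be the matrix solutions of the Jacobi equation along this geodesic with $(C_0,\dot C_0)=(I,0)$ and $(S_0,\dot S_0)=(0,I)$. The differential of $F_t$ is
\[
D_t:=C_t+S_tH.
\]
The block matrix $\big(\begin{smallmatrix}D_t&S_t\\\dot D_t&\dot S_t\end{smallmatrix}\big)$ is symplectic. Consequently
\begin{equation}\label{Xi}
\Xi_t:=D_t^{-1}S_t\ \text{ is symmetric},\qquad\Xi_0=0,\qquad\dot\Xi_t=D_t^{-1}D_t^{-T}.
\end{equation}

Let $\J$ be the $2k$-dimensional space of Jacobi fields of $\Theta$ along $a(t)$, and let $L_t:=\{J\in\J:J(t)=0\}$. If $J$ is generated by a variation $a^\epsilon$ through geodesics, we set
\[
U_J:=\partial_\epsilon|_{\epsilon=0}\,\phi_{\dot a^\epsilon(0)}\in\CC,\qquad
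\sigma_J(t):=(\partial_{J(t)}\log\rho)\circ F_t .
\]
Both are linear in $J$. By (R1), $J\in L_t$ if and only if $\sigma_J(t)$ vanishes identically on $M$.

\begin{lemma}\label{lem_jac}
If $J\in L_t$, then $U_J=\phi_{\dot J(t)}\circ F_t$. In particular
\begin{equation}\label{pull}
\{U_J:J\in L_t\}=\{Y\circ F_t:Y\in V_{a(t)}\}.
\end{equation}
Moreover, for every $J\in\J$,
\begin{equation}\label{sigma}
\sigma_J(t)=\sigma_J(0)-\dv_\mu(\Xi_t\nabla U_J).
\end{equation}
\end{lemma}

\begin{proof}
Put $\psi_t:=\phi_{\dot a(t)}$ and $u_t:=\partial_\epsilon|_{\epsilon=0}\,\phi_{\dot a^\epsilon(t)}$. Linearizing \eqref{HJ} gives $(\partial_t+\nabla\psi_t\cdot\nabla)u_t=0$ in $\CC$, so $u_t\circ F_t=U_J$ for all $t$. If $J(t)=0$, then $u_t=\phi_{\dot J(t)}$. This proves the first two claims.

The continuity equation can be written as $(\partial_t+\nabla\psi_t\cdot\nabla)\log\rho_{a(t)}=-\Delta\psi_t$. Its linearization is
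\[
(\partial_t+\nabla\psi_t\cdot\nabla)\,\partial_{J(t)}\log\rho=-\dv_{\mu_{a(t)}}\nabla u_t.
\]
Composing with $F_t$, which carries $\mu$ to $\mu_{a(t)}$, we get $\dot\sigma_J(t)=-\dv_\mu(D_t^{-1}D_t^{-T}\nabla U_J)$. Now \eqref{sigma} follows from \eqref{Xi}.
\end{proof}

\section{Proof of Theorem \ref{thA}}\label{sec_A}

For $p\in M$ let $f_p:=\frac12d^2(p,\cdot)$.

\begin{lemma}\label{lem_cos}
Suppose that a regular geodesically convex family concentrates at $p$ and at $q$. Then $\exp_p$ is a diffeomorphism and, writing $q=\exp_pw$,
\begin{equation}\label{cos}
f_q(\exp_py)=\tfrac12|y-w|^2\qquad\forall y\in T_pM.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $f_p\in V_a$ for every $a\in\Theta$. Let $\mu_{b_j}\to\delta_p$, and let $X_j\in V_a$ be the initial potential of the geodesic from $a$ to $b_j$. Then $F_{X_j}\to p$ in $\mu_a$-measure, hence almost everywhere along a subsequence. The vector $\nabla X_j(x)$ is the initial velocity of a minimizing geodesic from $x$ to $F_{X_j}(x)$. Since the cut locus of $p$ is a null set, $\nabla X_j\to-\nabla f_p$ almost everywhere. A finite-dimensional space of vector fields is closed under this convergence, and $f_p$ is locally Lipschitz. Hence $f_p\in V_a$. The same holds for $f_q$.

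In particular $d(p,\cdot)$ is smooth away from $p$, with gradient of unit length. The flow of this gradient prolongs every minimizing geodesic from $p$ to a ray. So $p$ has no cut points, and $\exp_p$ is a diffeomorphism.

Consider a geodesic of $\Theta$ with initial potential $-f_p$. Then $F_t(\exp_py)=\exp_p((1-t)y)$. Let $h:=f_q\circ\exp_p$. Since $f_q\in V_{a(t)}$, formula \eqref{pull} shows that the functions $y\mapsto h(e^sy)$, for small $s$, lie in one finite-dimensional space. So do their derivatives in $s$. Therefore $Q(y\cdot\partial_y)h=0$ for some nonzero polynomial $Q$.

Let $m$ be an integer exceeding the moduli of the roots of $Q$, and let $h_m$ be the Taylor polynomial of $h$ of degree $m$ at $0$. It satisfies the same equation. For fixed $y$, the function $s\mapsto(h-h_m)(e^sy)$ is annihilated by $Q(d/ds)$ and is $O(e^{(m+1)s})$ as $s\to-\infty$. It must vanish, so $h$ is a polynomial.

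The triangle inequality gives $(|y|-|w|)^2\le2h(y)\le(|y|+|w|)^2$. Hence $2h(y)-|y|^2$ is affine. Since $h$ attains its minimum value $0$ at $w$, we obtain \eqref{cos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
The nondegenerate Gaussians show that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), with points $p_i=\exp_{p_0}w_i$ for $0\le i\le n-1$, where $w_0=0$. Write $f_i:=f_{p_i}$. In normal coordinates at $p_i$, the gradient of $f_i$ is the field $y\cdot\partial_y$. Applying it to \eqref{cos} with $(p,q)=(p_i,p_j)$, we find
\begin{equation}\label{gram}
\langle\nabla f_i,\nabla f_j\rangle=f_i+f_j-\tfrac12d^2(p_i,p_j)\quad\text{on }M.
\end{equation}
Now use the global normal coordinates $y$ at $p_0$. By \eqref{cos}, $f_i=\frac12|y-w_i|^2$ and $d(p_i,p_j)=|w_i-w_j|$. The right-hand side of \eqref{gram} is then the Euclidean product $(y-w_i)\cdot(y-w_j)$. So the Riemannian and the Euclidean inner products agree on the $n$ covectors $df_i=(y-w_i)\cdot dy$. These form a basis whenever $y$ is outside the hyperplane spanned by $w_1,\dots,w_{n-1}$. By continuity, $\exp_{p_0}$ is an isometry.
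\end{proof}

\section{Proof of Theorem \ref{thB}}\label{sec_B}

In this section $M$ is a symmetric space of rank one. After rescaling the metric, for each unit vector $e$ we can write
\[
R(\cdot,e)e=-\kappa^2A^2.
\]
Here $\kappa=1$ in the noncompact case and $\kappa=i$ in the compact case. The symmetric operator $A$ depends smoothly on $e$, its kernel is $\R e$, and its other eigenvalues lie in $\{1,2\}$.

Given $X\in\CC$, we set $r:=|\nabla X|$. On $\{r>0\}$ we take $e:=\nabla X/r$ and denote by $P$ the orthogonal projection onto $e^\perp$. The curvature of $M$ enters through the next lemma, which fails for the Gaussians on $\R^n$.

\begin{lemma}\label{lem_key}
Let $\F$ be regular and geodesically convex, and let $X,Y\in V_a$. Then
\begin{equation}\label{key}
\dv_{\mu_a}\Big(\frac{P\nabla Y}{r}\Big)=0\qquad\text{on }\{r>0\}.
\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Section \ref{sec_jac} for the geodesic from $a$ with initial potential $X$. The curvature tensor is parallel, so on $\{r>0\}$
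\begin{equation}\label{CS}
C_t=\cosh(\kappa\tau A),\qquad S_t=t(I-P)+\frac{\sinh(\kappa\tau A)}{\kappa rA}P,\qquad\text{where }\tau=tr.
\end{equation}
Let $\Xi_{t,\theta}$ be the matrix obtained from $\Xi_t=(C_t+S_tH)^{-1}S_t$ by taking instead $\tau=tr+\theta$ in \eqref{CS}, with $\theta$ a constant. Near any given point it is defined for small $t$ and $\theta$. We have
\begin{equation}\label{dtheta}
\Xi_{t,0}=\Xi_t,\qquad\partial_\theta|_{\theta=0}\,\Xi_{0,\theta}=P/r.
\end{equation}

The entries of $\Xi_{t,\theta}$ are rational in $t$ and $z:=e^{\kappa(tr+\theta)}$, with coefficients smooth in $x$. The spatial differential of $z$ is $\kappa tz\,dr$. Fix a basis $J_1,\dots,J_{2k}$ of $\J$. It follows that for each $x$ with $r(x)>0$ there are rational functions $Q_{l,x}$ of two variables, regular at $(0,1)$, such that
\begin{equation}\label{Q}
\big(\sigma_{J_l}(0)-\dv_\mu(\Xi_{t,\theta}\nabla U_{J_l})\big)(x)=Q_{l,x}\big(t,e^{\kappa(tr(x)+\theta)}\big).
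\end{equation}
For $\theta=0$ the left-hand side is $\sigma_{J_l}(t)(x)$, by \eqref{sigma}. In the interior of $\{r=0\}$ we have $\Xi_t=tI$, and there $\sigma_{J_l}(t)(x)$ is affine in $t$.

\smallskip
\emph{Step 1: finitely many particles determine $L_t$.} The functions $\sigma_J(0)$ form a $k$-dimensional space. Choose points $x_1,\dots,x_k$ in the dense set $\{r>0\}\cup\operatorname{int}\{r=0\}$ at which evaluation is injective on this space. For small $t$, the $k\times2k$ matrix $(\sigma_{J_l}(t)(x_j))$ has rank $k$. Its kernel contains the $k$-dimensional space $L_t$, and so equals $L_t$. Its entries are holomorphic at $t=0$ and belong to the field of meromorphic functions
\[
\mathbf K:=\mathbf C\big(t,e^{\kappa r(x_1)t},\dots,e^{\kappa r(x_k)t}\big).
\]
By \eqref{pull} and Cramer's rule, there are $c_l\in\mathbf K$, holomorphic at $0$, such that $J^t:=\sum_lc_l(t)J_l$ lies in $L_t$ for small real $t$, and $U_{J^0}=Y$.

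\smallskip
\emph{Step 2: particles with an independent speed.} Let $x$ be such that $r(x)$ is outside the countable set $\sum_j\mathbf Q\,r(x_j)$. Exponentials with distinct exponents are linearly independent over $\mathbf C[t]$, so $e^{\kappa r(x)t}$ is transcendental over $\mathbf K$. The identity $\sigma_{J^t}(t)(x)=0$ says that
\[
\sum_lc_l(t)\,Q_{l,x}(t,z)\in\mathbf K(z)
\]
vanishes at this transcendental element. It therefore vanishes identically. Evaluate it at $t=0$ and $z=e^{\kappa\theta}$. Since $\sigma_{J^0}(0)=0$, formula \eqref{Q} gives $\dv_\mu(\Xi_{0,\theta}\nabla Y)(x)=0$ for all small $\theta$. By \eqref{dtheta}, equation \eqref{key} holds at $x$. By continuity, it holds at every point where $d(r^2)\ne0$.

\smallskip
\emph{Step 3: the remaining points.} Let $M_*$ be the set of points $x$ at which the quadratic map $V_a\ni X\mapsto d|\nabla X|^2(x)$ is not identically zero. At such a point, Step 2 applies to a dense set of $X$. By continuity, first in $X$ and then in $x$, \eqref{key} holds on $\overline{M_*}\cap\{r>0\}$ for all $X,Y\in V_a$.

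On a component $O$ of $M\setminus\overline{M_*}$, all the products $\langle\nabla X,\nabla Y\rangle$ with $X,Y\in V_a$ are constant. We claim that if $r>0$ on $O$, then $P\nabla Y=0$ on $O$, so that \eqref{key} is trivial there. Subtracting a multiple of $X$ from $Y$, we may assume $\nabla Y\perp\nabla X$ on $O$. Fix $x\in O$ and let $w:=\nabla Y(x)$. Since $H\nabla X=0$, the maps $F_t$ form the flow of $\nabla X$ near $x$, for small $t$. Hence $Y\circ F_t=Y$ near $x$, and $|D_t^{-T}w|=|\nabla Y(F_t(x))|=|w|$. By \eqref{Xi},
\[
\langle\Xi_tw,w\rangle=t|w|^2.
\]
But $H$ preserves $e^\perp$, so by \eqref{CS} the left-hand side is a rational function of $e^{\kappa rt}$ alone. It is thus periodic as a function of the complex variable $t$, which forces $w=0$.
\end{proof}

\begin{lemma}\label{lem_univ}
If $\F$ is regular and geodesically convex, then $dX\wedge dY=0$ for all $a\in\Theta$ and $X,Y\in V_a$. Moreover, $V_a$ is univariate.
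\end{lemma}

\begin{proof}
Put $X_\alpha:=X\cos\alpha+Y\sin\alpha$ and $Y_\alpha:=\partial_\alpha X_\alpha$. Let $Z_\alpha$ be the vector field in \eqref{key} for the pair $(X_\alpha,Y_\alpha)$, extended by zero to $\{\nabla X_\alpha=0\}$. Where $\nabla X$ and $\nabla Y$ are dependent, $Z_\alpha=0$. Elsewhere $Z_\alpha=\partial_\alpha(\nabla X_\alpha/|\nabla X_\alpha|)$, and this unit vector travels monotonically once around a great circle. So $\int_0^{2\pi}|Z_\alpha|\,d\alpha\le2\pi$ at every point. By Fubini's theorem, $Z_\alpha\in L^1(\mu_a)$ for some $\alpha$. As $dX_\alpha\wedge dY_\alpha=dX\wedge dY$, we may assume that $\alpha=0$, and we write $Z:=Z_0$.

By Sard's theorem, the values of $X$ at its critical points in the support of $\zeta_R$ form a compact null set $\Sigma_R$. Let $\chi:\R\to[0,1]$ be Lipschitz and vanish near $\Sigma_R$. The function $\zeta_R\,\chi(X)\arctan Y$ has compact support in $\{r>0\}$. Testing \eqref{key} with it and using $Z\perp\nabla X$, we get
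\[
\int_{\{r>0\}}\zeta_R\,\chi(X)\,\frac{|P\nabla Y|^2}{r\,(1+Y^2)}\,d\mu_a\le\frac\pi{2R}\|Z\|_{L^1(\mu_a)}.
\]
The set $\{r>0\}\cap X^{-1}(\Sigma_R)$ is null. Let $\chi$ increase to the indicator function of $\R\setminus\Sigma_R$, and then let $R\to\infty$. We obtain $P\nabla Y=0$ on $\{r>0\}$, which is the first claim.

For the second claim, there is nothing to prove on an open set where all elements of $V_a$ are constant. Otherwise we may work on a small open set where $dX\ne0$ for some $X\in V_a$. There every $Y\in V_a$ has the form $Y=f(X)$. Put $E:=\frac12|\nabla X|^2$. After discarding a closed nowhere dense set, two cases remain.

Suppose that $dX\wedge dE=0$ near the point considered. Then $|\nabla X|=m(X)$ locally, for a positive function $m$. The function $h:=\int^X d\xi/m(\xi)$ has unit gradient, and all elements of $V_a$ are functions of $h$.

Suppose that $dX\wedge dE\ne0$. Consider the geodesic with initial potential $X$, and small, distinct, nonzero times $s,t$. Then $\J=L_s\oplus L_t$, so by \eqref{pull}
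\[
Y=Y_s\circ F_s+Y_t\circ F_t\qquad\text{for some }Y_s\in V_{a(s)},\ Y_t\in V_{a(t)}.
\]
The first claim at $a(t)$ gives $dY_t\wedge d\psi_t=0$, and $\psi_t\circ F_t=X+tE$ by Lemma \ref{lem_HJ}. The same holds at time $s$. Hence, locally,
\[
f(X)=f_1(X+sE)+f_2(X+tE)
\]
for some smooth $f_1,f_2$. Here $X$ and $E$ are independent variables. Applying $\partial_X\partial_E$ and $\partial_E^2$ gives $sf_1''+tf_2''=0$ and $s^2f_1''+t^2f_2''=0$. So $f_1''=f_2''=0$, and $f$ is affine. Thus all elements of $V_a$ are locally multiples of $X$, up to constants.
\end{proof}

\begin{lemma}\label{lem_seg}
Let $V$ be univariate, let $X,Y\in V$, and suppose that $F_X$ is a diffeomorphism. Then there is $u_{X,Y}\in\CC$, linear in $Y$, such that
\[
\partial_s|_{s=0}F_{X+sY}=\nabla u_{X,Y}\circ F_X,\qquad|\nabla u_{X,Y}|\circ F_X=|\nabla Y|.
\]
On any interval of values of $s$ for which $F_{X+sY}$ is a diffeomorphism, the functions $u_{X+sY,Y}$ solve \eqref{HJ}.
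\end{lemma}

\begin{proof}
Consider the 1-form $\beta:=\nabla^2X(\nabla Y,\cdot)$. Where $X=c_1f$ and $Y=c_2f$ up to constants, we have $\beta=\frac12c_1c_2\,d|\nabla f|^2$. Where $X=f_1(h)$ and $Y=f_2(h)$ with $|\nabla h|=1$, we have $\beta=f_1''(h)f_2'(h)\,dh$. By density, $\beta$ is closed and $\nabla X,\nabla Y$ are collinear on all of $M$. Since $H^1(M;\R)=0$, the form $\beta$ is exact.

By collinearity, $s\mapsto F_{X+sY}(x)$ is a geodesic. Its initial velocity $w$ is the parallel transport of $\nabla Y(x)$ along $t\mapsto F_{tX}(x)$. The tangential component of a Jacobi field is affine in $t$, so
\[
\langle w,dF_X(v)\rangle=\langle\nabla Y,v+\nabla^2X\,v\rangle=(dY+\beta)(v)\qquad\forall v\in T_xM.
\]
This also holds when $\nabla X(x)=0$, since then $dF_X=I+\nabla^2X$. Define $u_{X,Y}$ by $d(u_{X,Y}\circ F_X)=dY+\beta$. The integral curves of $\nabla u_{X+sY,Y}$ are the geodesics just described, which gives \eqref{HJ}.
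\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Clearly (i) implies (ii).

Assume (ii). Fix $a\in\Theta$, and let $\mu:=\mu_a$ and $V:=V_a$, which is univariate by Lemma \ref{lem_univ}. Let $\K\subseteq V$ be the open set of initial potentials of the geodesics from $a$ that are defined on $[0,1]$. Let $\Exp:\K\to\Theta$ be the endpoint map. It is smooth, and it is bijective by Theorem \ref{thOT} and Lemma \ref{lem_conn}. For $X\in\K$, the map $F_X$ is a diffeomorphism and $\mu_{\Exp X}=(F_X)_\#\mu$.

It remains to show that $\K$ is convex. For $X\in\K$, $Y\in V$ and small $s$, put $b(s):=\Exp(X+sY)$. The curve $\mu_{b(s)}$ solves the continuity equation with the square-integrable velocity $\nabla u_{X+sY,Y}$. Hence $\phi_{\dot b(s)}=u_{X+sY,Y}$ by Lemma \ref{lem_uni}. By Lemmas \ref{lem_seg} and \ref{lem_conn}, $b$ is a geodesic, and $\dot b\ne0$ if $Y\ne0$. So $\Exp$ is a diffeomorphism that carries the flat connection of $\K$ to the connection of $\Theta$. Any two points of $\Theta$ are joined by a geodesic, so $\K$ is convex. This proves (iii).

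Assume (iii). Applying Lemmas \ref{lem_seg} and \ref{lem_HJ} to the segment from $X$ to $Y$, we see that $F_Y\circ F_X^{-1}=F_{u_{X,Y-X}}$ is optimal, with cost $\|\nabla X-\nabla Y\|_{L^2(\mu)}^2$.

We identify the barycenter by the duality argument of \cite{AC}. Discard the zero weights, and put $u_j:=u_{\bar X,X_j-\bar X}$ and $T_j:=F_{u_j}$. By linearity, the constants can be chosen so that $\sum_j\lambda_ju_j=0$. By \eqref{HL},
\begin{equation}\label{dual}
\tfrac12d^2(z,T_j(x))\ge\tfrac12d^2(x,T_j(x))+u_j(x)-u_j(z)\qquad\forall x,z\in M.
\end{equation}
Taking $x=o$ bounds each $u_j$ from below by $-C(1+d^2(o,\cdot))$. The relation $\sum_j\lambda_ju_j=0$ then gives a similar upper bound. So $u_j$ is integrable against every $\nu\in\P_2(M)$.

Since $T_j$ is bijective, an optimal coupling of $\nu$ and $\mu_{X_j}$ is the law of a pair $(z,T_j(x))$ in which $x$ has law $\mu_{\bar X}$. Integrating \eqref{dual} and summing with the weights $\lambda_j$, we get
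\[
\sum_j\lambda_jW_2^2(\nu,\mu_{X_j})\ge\sum_j\lambda_jW_2^2(\mu_{\bar X},\mu_{X_j}).
\]
If equality holds, then almost surely $z$ minimizes $u_j+\frac12d^2(\cdot,T_j(x))$. The first variation formula gives $T_j(x)=\exp_z(\nabla u_j(z))=T_j(z)$. Hence $z=x$ and $\nu=\mu_{\bar X}$. This proves (i) and the remaining statements.
\end{proof}

\section{Proof of Theorem \ref{thC}}\label{sec_C}

Suppose first that $M$ is compact and that $\F$ is analytic and geodesically convex. Fix a geodesic of $\Theta$, with the notation of Section \ref{sec_jac}. By \eqref{sigma} and the symmetry of $\Xi_t$, the skew-symmetric form
\[
\omega(J,J'):=\int_M\big(\sigma_J(t)\,U_{J'}-\sigma_{J'}(t)\,U_J\big)\,d\mu
\]
on $\J$ does not depend on $t$. It vanishes on each $L_t$. If $J'\in L_0$, then (R2) gives $\omega(J,J')=\int\langle\nabla\phi_{J(0)},\nabla\phi_{\dot J'(0)}\rangle\,d\mu$. So $\omega$ is nondegenerate, and each $L_t$ is a Lagrangian subspace.

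\begin{lemma}\label{lem_rat}
The germ of $t\mapsto L_t$ at $0$ extends to a rational curve of Lagrangian subspaces of $(\J,\omega)$, defined for $t\in\R\cup\{\infty\}$.
\end{lemma}

\begin{proof}
By elliptic regularity $X$ is analytic, and hence so are the functions $\sigma_J(t)$. Let $x_0$ be a critical point of $X$. The matrices $C_t(x)$ and $S_t(x)/t$ are smooth functions of the vector $t\nabla X(x)\in TM$, which vanishes at $x_0$. Their Taylor coefficients at $x_0$ are therefore polynomials in $t$. By \eqref{sigma}, the Taylor coefficients of $\sigma_J(t)$ at $x_0$ are rational in $t$.

By analyticity, some $k$ of these coefficients are linearly independent functionals of $J$ at $t=0$. They remain independent for small $t$, and then their common kernel is $L_t$. Thus $L_t$ is rational in $t$. A rational curve in a Grassmannian extends to the whole projective line, and the condition $\omega|_{L_t}=0$ persists.
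\end{proof}

Let $t\mapsto J^t\in L_t$ be a rational section. Define
\[
\eta_t:=D_t^{-T}\nabla U_{J^t},\qquad S_tD_s^T-D_tS_s^T=:(t-s)B(s,t).
\]
As a function of $t$, the matrix $S_tD_s^T-D_tS_s^T$ solves the Jacobi equation. By the symplectic relations, its value at $t=s$ is $0$ and its derivative there is $I$. So $B$ is analytic on $\R^2\times M$ and $B(t,t)=I$. By \eqref{sigma} we have $\sigma_{J^s}(t)=-\dv_\mu((\Xi_t-\Xi_s)\nabla U_{J^s})$, and by \eqref{Xi} we have $D_t(\Xi_t-\Xi_s)D_s^T=(t-s)B(s,t)$. Therefore, for small $s,t$ away from the poles of the section,
\begin{equation}\label{om1}
\omega(J^s,J^t)=(t-s)\int_M\eta_t^TB(s,t)\,\eta_s\,d\mu.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thC}]
Write $\mu=\mu_a$ and $g_\#\mu=\mu_{g\cdot a}$.

\smallskip
(i) Fix $g\in G$, and let $a(t)$ be the geodesic from $a$ to $g\cdot a$, with initial potential $X$. For $h\in G$, the $W_2$-geodesic $(h_\#\mu_{a(t)})_{t\in[0,1]}$ joins two elements of $\F$, so it lies in $\F$. It depends smoothly on $h$, as one sees in the charts \eqref{chart}, and its initial potential is $X\circ h^{-1}$. Each Killing field $\xi$ in the Lie algebra of $G$ thus gives a Jacobi field $J_\xi\in\J$. With $\xi_t(x):=\xi(F_t(x))$,
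\[
U_{J_\xi}=-\xi X,\qquad\sigma_{J_\xi}(t)=-(\xi\log\rho_{a(t)})\circ F_t=-\dv_\mu(D_t^{-1}\xi_t).
\]
For a rational section $J^t$ and small $t>0$, it follows that
\begin{equation}\label{om2}
\omega(J_\xi,J^t)=\int_M\xi_t^T\eta_t\,d\mu.
\end{equation}

We claim that $J_\xi\in L_\infty$. The idea is to let $t\to\infty$ in \eqref{om1} and \eqref{om2}. The matrices $D_t$ may be singular at large real times, so we pass through complex times.

By compactness of $M$, the functions $D_t,S_t,\xi_t$ extend holomorphically in $t$ to a neighborhood $\{|\operatorname{Im}z|<\epsilon(\operatorname{Re}z)\}$ of $\R$, with $\epsilon$ continuous, positive and independent of $x$. There
\[
S_zD_z^*-D_zS_z^*=(z-\bar z)B(\bar z,z).
\]
So $B(\bar z,z)$ is Hermitian, and after shrinking the neighborhood $B(\bar z,z)\ge\frac12I$. If $z\notin\R$ and $D_z^*v=0$, the last identity gives $v^*B(\bar z,z)v=0$, so $v=0$. Thus $D_z$ is invertible on the connected open set formed by the non-real points of the neighborhood and a small disc about $0$. The identities \eqref{om1} and \eqref{om2} continue meromorphically to this set. Taking $(s,t)=(\bar z,z)$ and using the Cauchy--Schwarz inequality, we obtain
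\[
|\omega(J_\xi,J^z)|^2\le\|\xi_z\|_{L^2(\mu)}^2\|\eta_z\|_{L^2(\mu)}^2\le2\,\|\xi_z\|_{L^2(\mu)}^2\,\frac{\omega(J^{\bar z},J^z)}{z-\bar z}.
\]
Letting $z$ tend to a real number $t$ that is not a pole of the section,
\begin{equation}\label{bound}
|\omega(J_\xi,J^t)|^2\le2\max_M|\xi|^2\;\omega\Big(J^t,\frac{d}{dt}J^t\Big).
\end{equation}
Every $J\in L_\infty$ is the value at infinity of a rational section, and for that section $\frac d{dt}J^t=O(t^{-2})$ as $t\to\infty$. So \eqref{bound} gives $\omega(J_\xi,J)=0$. Since $L_\infty$ is Lagrangian, the claim follows.

Let $\xi,\xi'$ be two Killing fields of $G$. Both $J_\xi$ and $J_{\xi'}$ lie in $L_\infty$, so
\begin{equation}\label{mom}
0=\omega(J_\xi,J_{\xi'})=\int_M\big((\xi\rho_a)(\xi'X)-(\xi'\rho_a)(\xi X)\big)\,d\vol=\int_MX\,[\xi,\xi']\rho_a\,d\vol.
\end{equation}
Now take for $g$ the flow $g_\delta$ of $[\xi,\xi']$ at time $\delta$, and let $v:=\frac{d}{d\delta}|_{\delta=0}\,g_\delta\cdot a$. Then $\partial_v\rho=-[\xi,\xi']\rho_a$, and $X/\delta\to\phi_v$ in $V_a$ as $\delta\to0$. By \eqref{mom},
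\[
0=\int_M\phi_v\,\partial_v\rho\,d\vol=\int_M|\nabla\phi_v|^2\,d\mu.
\]
Hence $v=0$, that is, $[\xi,\xi']\rho_a=0$. So $\mu$ is invariant under $[G,G]$.

\smallskip
(ii) By Theorem \ref{thB}, $\F$ is isometric to a convex subset of a Euclidean space. The convex hull of the orbit of $\mu$ in this set is compact. It is the smallest geodesically convex subset of $\P_2(M)$ containing the orbit, so $G$ acts on it by isometries and fixes its circumcenter $\mu_b$. Thus $\mu_b$ is the normalized volume.

Let $X\in V_b$ be the initial potential of the geodesic from $\mu_b$ to $\mu$. Then $X\circ g^{-1}\in V_b$ for every $g\in G$. By Lemma \ref{lem_univ}, the stabilizer of a point $x$ maps $\nabla X(x)$ to multiples of itself. This stabilizer is transitive on the unit vectors at $x$, and $n\ge2$. Hence $\nabla X=0$ and $\mu=\mu_b$.

\smallskip
(iii) Suppose that $G$ contains $G_1:=\Iso(M_1)$, and write $o=(o_1,o')$. Let $c$ be a unit-speed ray of $M_1$ from $o_1$, with Busemann function $\beta$. Choose $g_j\in G_1$ with $g_jo_1=c(j)$, and let $X_j\in V_a$ be the initial potential of the geodesic from $a$ to $g_j\cdot a$. The law of $d(F_{X_j},(c(j),o'))$ under $\mu$ does not depend on $j$. On $M_1$, the maps $\exp_{x_1}^{-1}$ are 1-Lipschitz and $j^{-1}\exp_{x_1}^{-1}c(j)\to-\nabla\beta(x_1)$. Therefore $j^{-1}\nabla X_j\to(-\nabla\beta,0)$ in $\mu$-measure, and $\beta\in V_a$.

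The Busemann functions of $M_1$ thus span a finite-dimensional space modulo constants. The group $G_1$ acts on this space and preserves the norm $\sup|\nabla\cdot|$, so it acts through a compact Lie group. Being connected and semisimple without compact factors, $G_1$ acts trivially. Then $\nabla\beta$ is a $G_1$-invariant unit vector field on $M_1$. This is impossible, because the isotropy representation of $M_1$ fixes no nonzero vector.
\end{proof}

\begin{remark}\label{rem}
Formula \eqref{om1} also extends the first claim of Lemma \ref{lem_univ} to analytic geodesically convex families on compact symmetric spaces of any rank: \emph{at each point, the gradients of the elements of $V_a$ are tangent to a common flat.}

Indeed, the operator $R_X:=R(\cdot,\nabla X)\nabla X$ is nonnegative and the curvature is parallel, so $B(s,t)=\frac12\int_{-1}^1e^{iu(t-s)\sqrt{R_X}}\,du$. Given $Y\in V_a$, choose a polynomial section $J^t$ with $U_{J^0}=Y$. By \eqref{om1}, the polynomial $\omega(J^s,J^t)/(t-s)$ is the Gram kernel, in $L^2(\frac12du\otimes\mu)$, of the continuous functions
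\[
(u,x)\longmapsto e^{iut\sqrt{R_X(x)}}\,\eta_t(x),\qquad t\text{ small}.
\]
These functions therefore span a finite-dimensional space. Fix $x$ and an eigenvalue $\lambda^2>0$ of $R_X(x)$. The functions $u\mapsto e^{iut\lambda}$ are linearly independent. So the component of $\eta_t(x)$ in the corresponding eigenspace vanishes for all but finitely many $t$, and by continuity for $t=0$. Since $\eta_0=\nabla Y$, we get $R(\nabla Y,\nabla X)\nabla X=0$ for all $X,Y\in V_a$. In a compact symmetric space, a subspace of $T_xM$ on which all sectional curvatures vanish is tangent to a flat.
\end{remark}

\end{document}
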